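\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[margin=1.3in]{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\def\bC{\boldsymbol{C}} \def\bE{\boldsymbol{E}} \def\bG{\boldsymbol{G}}
\def\bH{\boldsymbol{H}} \def\bI{\boldsymbol{I}} \def\bM{\boldsymbol{M}}
\def\bP{\boldsymbol{P}} \def\bQ{\boldsymbol{Q}} \def\bS{\boldsymbol{S}}
\def\bU{\boldsymbol{U}} \def\bV{\boldsymbol{V}} \def\bW{\boldsymbol{W}}
\def\bZ{\boldsymbol{Z}} \def\bPi{\boldsymbol{\Pi}}
\def\ba{\boldsymbol{a}} \def\bb{\boldsymbol{b}} \def\be{\boldsymbol{e}}
\def\bu{\boldsymbol{u}} \def\bv{\boldsymbol{v}} \def\bx{\boldsymbol{x}}
\def\by{\boldsymbol{y}} \def\bz{\boldsymbol{z}} \def\bone{\boldsymbol{1}}
\def\balpha{\boldsymbol{\alpha}} \def\bbeta{\boldsymbol{\beta}}
\def\bphi{\boldsymbol{\phi}} \def\bpsi{\boldsymbol{\psi}}
\def\cA{\mathcal{A}} \def\cD{\mathcal{D}} \def\cP{\mathcal{P}}
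\def\cS{\mathcal{S}} \def\cU{\mathcal{U}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\TV}{TV}
\newcommand{\LOT}{\mathsf{LOT}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}

\title{Schatten-1 Regularization Attains the Optimal Rank Exponent\\ in Low-Rank Optimal Transport, Assuming Planted Clique}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much rank an efficient algorithm needs to compete with the best rank-$r$ transport plan under a general cost. For arbitrary marginals on at most $n$ points and any cost matrix of range at most one, we round the solution of nuclear-norm regularized optimal transport to a coupling of rank $O(r^2\varepsilon^{-2}\log n)$ whose cost exceeds the rank-$r$ optimum by at most $\varepsilon$. Under the planted clique hypothesis, the exponent of $r$ is optimal among all polynomial-time algorithms. With rank $r^{2-\delta}$, it is hard even to improve on the independent coupling by a constant, although a rank-$r$ coupling of nearly zero cost exists. The main tool is a bound on the correlation between low-rank couplings and a random matrix. Our couplings have signed factors, and this is necessary: assuming the Small-Set Expansion Hypothesis and $\mathsf{NP}\not\subseteq\mathsf{BPP}$, no efficient algorithm achieves the same accuracy with nonnegative rank polynomial in $r$, $1/\varepsilon$, and $\log n$.
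\end{abstract}

\section{Introduction}

Optimal transport (OT) compares two probability distributions by finding their cheapest coupling, and it is now a standard tool in data analysis \citep{peyre2019}. An optimal coupling between two samples is typically a matching, which has full rank and offers no summary of how the samples are related. \emph{Low-rank OT} asks instead for the cheapest coupling built from $r$ factors \citep{forrow2019,scetbon2021}. This problem is nonconvex and contains $k$-means as a special case \citep{scetbon2022}.

Compressed sensing suggests replacing the rank by the nuclear norm \citep{recht2010}. \citet{maunu2025} brought this idea to OT under the name \emph{Schatten OT}. That work proves that the resulting convex program recovers a low-rank coupling for separated clusters satisfying an equidistance condition, and it asks for guarantees beyond such examples. Behind this lies a basic question. On an arbitrary instance, how well does the convex program solve low-rank OT, and could a nonconvex method do better?

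We answer this question for general cost matrices, with error measured relative to the range of the cost. The convex program matches the best rank-$r$ coupling once the rank is allowed to grow to about $r^2$. Under a standard hardness assumption, no efficient method does so with a smaller power of $r$. Under a second one, efficient methods that return \emph{nonnegative} factors, as the usual low-rank OT solvers do, admit no polynomial bound on the rank at all.

\subsection{Contributions}

Suppose that the entries of the cost matrix lie in an interval of length one. Our results are as follows.
\begin{itemize}
\item We round Schatten-1 OT in polynomial time to an exactly feasible coupling that costs at most $\varepsilon$ more than the rank-$r$ optimum and has rank $O(r^2\varepsilon^{-2}\log n)$. A variant has rank $O(r^4\varepsilon^{-4}\log(2r/\varepsilon))$, independent of $n$ (Theorem \ref{thm:upper}).
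\item Under the planted clique hypothesis, we prove that no polynomial-time algorithm achieves this with rank $r^{2-\delta}n^{o(1)}$, even for constant $\varepsilon$ (Theorem \ref{thm:pc}). Under the same hypothesis, Schatten-$p$ OT is hard to approximate for every $0<p<1$ (Corollary \ref{cor:p}).
\item We show unconditionally that rounding a coupling of normalized nuclear norm $r$ to rank $k\ge r^2$ can cost $r/\sqrt{k}$, which matches our rounding up to logarithmic factors (Theorem \ref{thm:gap}).
\item Assuming the Small-Set Expansion Hypothesis and $\mathsf{NP}\not\subseteq\mathsf{BPP}$, we rule out efficient algorithms with nonnegative rank polynomial in $1/\varepsilon$ and $\log n$, already for $r=3$ (Theorem \ref{thm:nonneg}).
\end{itemize}

\subsection{Related Work}

Factored couplings were introduced by \citet{forrow2019}. \citet{scetbon2021}, \citet{halmos2024}, and \citet{jawanpuria2026} optimize over them by local methods. \citet{scetbon2022} bound the gap between low-rank and unconstrained OT.

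The closest algorithmic guarantee is due to \citet{schmidt2026}. For metric and kernel costs, they reduce low-rank OT to clustering and approximate the total cost within a constant factor, keeping $r$ nonnegative factors. Their result and ours are not comparable. We increase the rank, but we allow any cost and reach any additive accuracy. The distinction matters in high dimension, where pairwise distances often concentrate, so that every coupling is within a constant factor of the optimum.

Our rounding combines known tools. Random projection turns a bound on a factorization norm into a bound on approximate rank, with a quadratic loss \citep{lee2009,alon2013}; see also \citet{srebro2005}. We restore the marginals as in \citet{altschuler2017}, and we remove the dependence on $n$ by a partition in the style of \citet{frieze1999}. What we add is a one-sided rank-one correction, which preserves nonnegativity and is paid for by the nuclear norm alone.

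For the planted clique reduction, we hide one clique among many artificial ones, an idea of \citet{kothari2023}. To use it, we must show that a cheap low-rank coupling has to find the cliques and cannot simply fit the noise. Results on the minrank of random graphs \citep{golovnev2018,alon2020} make a related statement for matrices supported \emph{exactly} on a random graph. Theorem \ref{thm:width} controls partial correlation for couplings. Its proof combines supremum-norm coverings with an $\ell_1$ constraint, a device familiar from \citet{bourgain1989}. Our result on nonnegative rank starts from the biclique hardness of \citet{manurangsi2017} and uses the randomized graph product of \citet{berman1992}.

\subsection{Notation}

We write vectors and matrices in bold, $\|\cdot\|$ for the Euclidean norm, and $\|\cdot\|_F$ for the Frobenius norm. A matrix with singular values $\sigma_1\ge\sigma_2\ge\cdots$ has $\|\bM\|_{S_p}^p=\sum_t\sigma_t^p$. The nonnegative rank $\rank_+(\bM)$ is the least number of nonnegative rank-one matrices that sum to $\bM$. The letters $K$ and $c$ denote positive absolute constants that may change from line to line.

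\subsection{Organization}

Section \ref{sec:background} defines the two optimization problems, and Section \ref{sec:algo} describes the rounding. Section \ref{sec:theory} states the guarantee and the lower bounds. The longer proofs are in Appendix \ref{app:proofs}.

\section{Background and Method}
\label{sec:background}

We recall low-rank OT in Section \ref{subsec:lot} and its Schatten relaxation in Section \ref{subsec:sot}.

\subsection{OT and Rank Constraints}
\label{subsec:lot}

Let $\ba\in\R^m$ and $\bb\in\R^n$ be probability vectors with positive entries, where $2\le m\le n$. Their couplings form the polytope $\cU(\ba,\bb)=\{\bP\ge0:\bP\bone=\ba,\ \bP^\top\bone=\bb\}$. Given a cost $\bC\in\R^{m\times n}$, define
\[
\LOT_r:=\min\{\langle\bC,\bP\rangle:\ \bP\in\cU(\ba,\bb),\ \rank(\bP)\le r\}.
\]
Define $\LOT_r^+$ in the same way with $\rank_+$. This is the problem of \citet{scetbon2021}, and $\LOT_r\le\LOT_r^+$. Our algorithm competes with $\LOT_r$, while our hardness results hold even against $\LOT_r^+$. A coupling of rank $k$ can be stored and applied to a vector in $O(nk)$ operations, whatever the signs of its factors.

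Throughout, we choose units so that
\begin{equation}\label{eq:range}
\max_{ij}\bC_{ij}-\min_{ij}\bC_{ij}\le1.
\end{equation}
Any two couplings then satisfy
\begin{equation}\label{eq:tv}
\langle\bC,\bP'-\bP\rangle\le\TV(\bP,\bP'):=\sum_{ij}(\bP'_{ij}-\bP_{ij})_+ .
\end{equation}
Adding constants to rows or columns of $\bC$ shifts the cost of all couplings equally, so \eqref{eq:range} is needed only after such offsets. Up to offsets, every $\bC$ is a squared Euclidean cost in $\R^m$: take $\bx_i=\be_i$ and $\by_j=-\bC\be_j/2$.

\subsection{Schatten-$p$ Regularized OT}
\label{subsec:sot}

We use the program of \citet{maunu2025} with the linear map $\cA(\bP):=\diag(\ba)^{-1/2}\bP\diag(\bb)^{-1/2}$:
\begin{equation}\label{eq:sot}
\min_{\bP\in\cU(\ba,\bb)}\ \langle\bC,\bP\rangle+\lambda\|\cA(\bP)\|_{S_p}^p .
\end{equation}
The matrix $\cA(\bP)$ represents the conditional expectation operator considered in Appendix A of that work. For uniform marginals it equals $\sqrt{mn}\,\bP$, so the penalty acts on the coupling itself.

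By Cauchy--Schwarz, $\sum_{ij}\bP_{ij}u_iv_j/\sqrt{a_ib_j}\le\|\bu\|\|\bv\|$, with equality at $u_i=\sqrt{a_i}$, $v_j=\sqrt{b_j}$. Thus $\cA(\bP)$ has operator norm one, and for every $p>0$,
\begin{equation}\label{eq:relax}
1\le\|\cA(\bP)\|_{S_p}^p\le\rank(\bP).
\end{equation}
For $p=1$, \eqref{eq:sot} is a semidefinite program, and a coupling within $\zeta$ of its optimal value can be found in time polynomial in the input size and $1/\zeta$.

\section{A Rounding Algorithm}
\label{sec:algo}

A solution of \eqref{eq:sot} need not have low rank, and truncating its singular value decomposition (SVD) can create negative entries. We therefore sketch the tail of the SVD and then raise the sketch until it dominates the original coupling. We use the following standard form of the lemma of \citet{johnson1984}.

\begin{lemma}\label{lem:jl}
Given $M\ge2$ vectors and $\eta\in(0,1/2]$, a suitably scaled Gaussian matrix $\bG$ with $\lceil K\eta^{-2}\log M\rceil$ rows satisfies, with probability at least $1/2$,
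\[
|\langle\bG\bu,\bG\bv\rangle-\langle\bu,\bv\rangle|\le\eta\|\bu\|\|\bv\|
\]
for all pairs $\bu,\bv$ of the given vectors, including $\bu=\bv$.
\end{lemma}

The input is a coupling $\bP$, an integer $h\ge0$, and $\eta\in(0,1/2]$. The steps are as follows.
\begin{enumerate}
\item Compute the SVD $\cA(\bP)=\sum_t\sigma_t\bu_t\bv_t^\top$. Put $\bphi_i=(\sqrt{a_i\sigma_t}\,\bu_t(i))_{t>h}$ and $\bpsi_j=(\sqrt{b_j\sigma_t}\,\bv_t(j))_{t>h}$, so that $\bP_{ij}=\bH_{ij}+\langle\bphi_i,\bpsi_j\rangle$ with $\rank(\bH)\le h$.
\item Draw $\bG$ until the conclusion of Lemma \ref{lem:jl} holds for these $m+n$ vectors, and set
\[
\bQ_{ij}=\bH_{ij}+\langle\bG\bphi_i,\bG\bpsi_j\rangle+\eta\|\bphi_i\|\|\bpsi_j\|.
\]
\item Scale each row $i$ of $\bQ$ to have sum $a_i$. Then scale each column $j$ whose sum exceeds $b_j$ to have sum $b_j$. Call the result $\bQ'$.
\item Let $\balpha=\ba-\bQ'\bone$ and $\bbeta=\bb-\bQ'^\top\bone$. Return $\widehat\bP=\bQ'+\balpha\bbeta^\top/(\bone^\top\balpha)$, omitting the last term if $\balpha=0$.
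\end{enumerate}

\begin{proposition}\label{prop:round}
The output satisfies $\widehat\bP\in\cU(\ba,\bb)$,
\[
\rank(\widehat\bP)\le h+K\eta^{-2}\log n,\qquad\text{and}\qquad \TV(\bP,\widehat\bP)\le4\eta\sum_{t>h}\sigma_t .
\]
\end{proposition}

\begin{proof}
Let $\tau=\sum_{t>h}\sigma_t$. Since $\sum_i\|\bphi_i\|^2/a_i=\tau$, Cauchy--Schwarz gives $\sum_i\|\bphi_i\|\le\sqrt\tau$, and likewise $\sum_j\|\bpsi_j\|\le\sqrt\tau$. By the choice of $\bG$,
\[
0\le\bQ_{ij}-\bP_{ij}\le2\eta\|\bphi_i\|\|\bpsi_j\|,\qquad\text{so}\qquad e:=\sum_{ij}(\bQ_{ij}-\bP_{ij})\le2\eta\tau .
\]
As $\bQ\ge\bP\ge0$, all scaling factors lie in $(0,1]$, and $0\le\bQ'\le\bQ$. After the row scaling, the total mass is one. The column scaling removes at most $\sum_j((\bQ^\top\bone)_j-b_j)=e$. Hence $\balpha$ and $\bbeta$ are nonnegative with a common sum $e'\le e$, and $\widehat\bP$ is a coupling. Moreover, $\sum_{ij}(\widehat\bP_{ij}-\bP_{ij})_+\le e+e'\le4\eta\tau$. Scaling preserves rank, so $\rank(\widehat\bP)$ is at most $h+2$ plus the number of rows of $\bG$.
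\end{proof}

The proof uses only that $\bQ$ has low rank and slightly dominates $\bP$. We may therefore round its factors to rationals and add a small constant matrix, at the price of one more unit of rank. The algorithm then runs in expected polynomial time in the bit model.

\section{Theory}
\label{sec:theory}

Section \ref{subsec:upper} gives the guarantee for Schatten-1 OT. Section \ref{subsec:lower} gives three lower bounds, which concern all efficient algorithms, the relaxation itself, and nonnegative factors. Section \ref{subsec:discussion} discusses their scope.

\subsection{A General Approximation Theorem}
\label{subsec:upper}

The penalty in \eqref{eq:sot} is large enough to pay for the rounding.

\begin{theorem}\label{thm:upper}
Let $\ba,\bb$ be arbitrary, let $\bC$ satisfy \eqref{eq:range}, and let $\lambda\in(0,1]$. Suppose that the coupling $\bP$ solves \eqref{eq:sot} with $p=1$ up to an additive error $\zeta\ge0$. From $\bP$, one can compute in expected polynomial time a coupling $\widehat\bP$ such that
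\[
\rank(\widehat\bP)\le K\lambda^{-2}\min\{\log n,\ \lambda^{-2}\log(2/\lambda)\}
\]
and, simultaneously for all $r\ge1$,
\[
\langle\bC,\widehat\bP\rangle\le\LOT_r+\lambda r+\zeta .
\]
In particular, for $\varepsilon\in(0,1]$, the choices $\lambda=\varepsilon/(2r)$ and $\zeta=\varepsilon/2$ give cost at most $\LOT_r+\varepsilon$ with rank at most $Kr^2\varepsilon^{-2}\log n$.
\end{theorem}

\subsection{Lower Bounds}
\label{subsec:lower}

\subsubsection{The Exponent Two Is Optimal for Efficient Algorithms}

Our lower bound rests on the following unconditional estimate.

\begin{theorem}\label{thm:width}
Let $\bW$ be an $n\times n$ matrix with independent, mean-zero entries in $[-1,1]$, let $\ba=\bb=\bone/n$, and let $R\in\{1,\dots,n\}$. With probability at least $1-1/n$, every $\bP\in\cU(\ba,\bb)$ of rank at most $R$ satisfies
\[
|\langle\bW,\bP\rangle|\le K\sqrt{R/n}\,\log^{5/2}n .
\]
\end{theorem}

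Thus a coupling needs nearly full rank to fit noise. The two obvious arguments give much less. Duality between the operator and nuclear norms gives $R/\sqrt n$. A union bound over the $2nR$ parameters gives the same rate up to logarithms, because the coupling may sit on only $n^2/R$ entries. Both bounds become trivial at $R=\sqrt n$, which is exactly where the range we need begins.

To prove Theorem \ref{thm:width}, we show that the large entries of a low-rank coupling have a short description. A doubly stochastic matrix of rank $R$ can be specified to entrywise accuracy $\tau$ with about $R/\tau$ bits. We then chain over all values of $\tau$.

We use the planted clique hypothesis in the following form; see \citet{brennan2018}.

\begin{assumption}[Planted clique]\label{assump:pc}
Fix any $\beta\in(0,1/2)$ and put $\kappa=\lfloor N^\beta\rfloor$. Consider the random graph $G(2N,1/2)$, with and without a clique planted on $2\kappa$ uniformly random vertices. There is no randomized polynomial-time test whose acceptance probabilities in the two cases differ by at least a positive constant for all large $N$.
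\end{assumption}

\begin{theorem}\label{thm:pc}
Let Assumption \ref{assump:pc} hold, and fix $\delta\in(0,1)$ and $\varepsilon\in(0,1/4)$. Consider inputs consisting of $\bC\in\{0,1\}^{n\times n}$, uniform marginals, and an integer $r\ge\sqrt n$, such that
\[
\LOT_r^+\le\varepsilon\qquad\text{and}\qquad\langle\bC,\ba\bb^\top\rangle\le\tfrac12+\varepsilon .
\]
No randomized polynomial-time algorithm returns, with probability at least $2/3$ on every sufficiently large such input, a coupling of rank at most $r^{2-\delta}$ and cost at most $\frac12-\varepsilon$.
\end{theorem}

Since $r\ge\sqrt n$ and $\delta$ is arbitrary, an extra factor $n^{o(1)}$ in the rank does not help. On these inputs the transition is abrupt. Theorem \ref{thm:upper} reaches cost $2\varepsilon$ with rank $r^{2+o(1)}$, while with rank $r^{2-\delta}$ it is hard to improve on the independent coupling by $2\varepsilon$.

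Nonconvex Schatten penalties would lead to an exponent below two, so they must be hard to minimize.

\begin{corollary}\label{cor:p}
Let Assumption \ref{assump:pc} hold, and fix $p\in(0,1)$. No randomized polynomial-time algorithm solves every instance of \eqref{eq:sot} to additive error $1/10$ with probability at least $2/3$, even for uniform marginals and $\{0,1\}$-valued costs.
\end{corollary}

\begin{proof}
Take an input of Theorem \ref{thm:pc} with $\varepsilon=1/10$, and set $\lambda=\varepsilon/r$. By \eqref{eq:relax}, the optimal value is at most $2\varepsilon$. An approximate minimizer therefore has cost at most $3\varepsilon$ and $\sum_t\sigma_t^p\le3r$. It follows that $\sum_{t>h}\sigma_t\le3r\,\sigma_h^{1-p}\le(3r)^{1/p}h^{1-1/p}$. Apply Proposition \ref{prop:round} with $\eta=h^{-1/2}$, where $h$ is a large enough multiple of $r^{2/(2-p)}$, depending on $p$. The cost rises by at most $4(3r)^{1/p}h^{1/2-1/p}\le\varepsilon$. We obtain cost at most $4\varepsilon=\frac12-\varepsilon$ with rank $O(r^{2/(2-p)}\log n)$. This contradicts Theorem \ref{thm:pc}, because $2/(2-p)<2$.
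\end{proof}

\subsubsection{The Gap of the Relaxation}

By Proposition \ref{prop:round}, a coupling with $\|\cA(\bP)\|_{S_1}\le r$ can be rounded to rank $k$ at an extra cost of at most $Kr\sqrt{(\log n)/k}$. The next theorem shows, without any hardness assumption, that this is sharp in both $r$ and $k$ up to logarithmic factors.

\begin{theorem}\label{thm:gap}
For every integer $k\ge9$, there is an instance satisfying \eqref{eq:range}, with $\log n\le K\log^2k$, that has the following properties.
\begin{enumerate}
\item For every $r\in[3,\sqrt k]$, some coupling $\bP$ has $\|\cA(\bP)\|_{S_1}\le r$ and
\[
\LOT_k\ge\langle\bC,\bP\rangle+\frac{c\,r}{\sqrt k\,\log^4k}.
\]
\item Some coupling $\bP$ has $\|\cA(\bP)\|_{S_p}^p\le2+(Kk\log^4k)^{1-p/2}$ for all $p\in[1,2]$ and $\LOT_k\ge\langle\bC,\bP\rangle+c/\log^2k$.
\end{enumerate}
\end{theorem}

By the second part, for $1<p<2$, rounding a coupling with penalty $r$ to inverse-polylogarithmic accuracy can require rank $r^{2/(2-p)-o(1)}$. For $p=2$, which is quadratic regularization, no rank polynomial in $r$ and $1/\varepsilon$ suffices.

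\subsubsection{Signed Factors Are Necessary}

The coupling $\widehat\bP$ has nonnegative entries, but its factors have both signs. Our last result shows that this cannot be avoided. It assumes the Small-Set Expansion Hypothesis (SSEH) of \citet{raghavendra2010}, which we use only through Lemma \ref{lem:biclique} in the appendix.

\begin{theorem}\label{thm:nonneg}
Assume SSEH and $\mathsf{NP}\not\subseteq\mathsf{BPP}$, and fix an integer $L\ge1$. No randomized algorithm with running time polynomial in the input size and $1/\varepsilon$ returns, with probability at least $2/3$ on every instance satisfying \eqref{eq:range} and every $\varepsilon\in(0,1/2)$, a coupling $\bP$ with
\[
\rank_+(\bP)\le(\varepsilon^{-1}\log n)^L\qquad\text{and}\qquad\langle\bC,\bP\rangle\le\LOT_3^++\varepsilon .
\]
\end{theorem}

\subsection{Discussion}
\label{subsec:discussion}

These results single out $p=1$ among the exponents $0<p\le2$. Smaller exponents are intractable under Assumption \ref{assump:pc}, and larger ones lose more in the rounding.

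Some limits should be kept in mind. Theorem \ref{thm:upper} concerns the rounded coupling, and it does not assert that the minimizer of \eqref{eq:sot} has low rank. The lower bounds are worst-case statements about general costs. They transfer to squared Euclidean costs in high dimension, with error measured against the range after offsets, but we claim nothing in fixed dimension or for error measured against the squared diameter. Finally, we prove that the exponent of $r$ is optimal for all efficient algorithms, whereas the exponent of $1/\varepsilon$ is shown to be optimal only for rounding this relaxation.

\section{Conclusion}

For every bounded cost, Schatten-1 OT followed by a short rounding step competes with the best rank-$r$ coupling using rank roughly $r^2$. Under the planted clique hypothesis, every efficient algorithm pays this quadratic price, so convexity loses nothing in the exponent. Under SSEH and $\mathsf{NP}\not\subseteq\mathsf{BPP}$, no comparable guarantee is possible with nonnegative factors. It remains open whether the factor $\log n$ can be removed without raising the exponent of $r$, and whether another efficient algorithm can improve the dependence on $\varepsilon$.

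\begin{thebibliography}{99}

\bibitem[Alon et~al.(2013)]{alon2013}
N.~Alon, T.~Lee, A.~Shraibman, and S.~Vempala. The approximate rank of a matrix and its algorithmic applications. In \emph{STOC}, 2013.

\bibitem[Alon et~al.(2020)]{alon2020}
N.~Alon, I.~Balla, L.~Gishboliner, A.~Mond, and F.~Mousset. The minrank of random graphs over arbitrary fields. \emph{Israel Journal of Mathematics}, 235, 2020.

\bibitem[Altschuler et~al.(2017)]{altschuler2017}
J.~Altschuler, J.~Niles-Weed, and P.~Rigollet. Near-linear time approximation algorithms for optimal transport via Sinkhorn iteration. In \emph{NeurIPS}, 2017.

\bibitem[Berman and Schnitger(1992)]{berman1992}
P.~Berman and G.~Schnitger. On the complexity of approximating the independent set problem. \emph{Information and Computation}, 96, 1992.

\bibitem[Bourgain et~al.(1989)]{bourgain1989}
J.~Bourgain, J.~Lindenstrauss, and V.~Milman. Approximation of zonoids by zonotopes. \emph{Acta Mathematica}, 162, 1989.

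\bibitem[Brennan et~al.(2018)]{brennan2018}
M.~Brennan, G.~Bresler, and W.~Huleihel. Reducibility and computational lower bounds for problems with planted sparse structure. In \emph{COLT}, 2018.

\bibitem[Forrow et~al.(2019)]{forrow2019}
A.~Forrow, J.-C.~H\"utter, M.~Nitzan, P.~Rigollet, G.~Schiebinger, and J.~Weed. Statistical optimal transport via factored couplings. In \emph{AISTATS}, 2019.

\bibitem[Frieze and Kannan(1999)]{frieze1999}
A.~Frieze and R.~Kannan. Quick approximation to matrices and applications. \emph{Combinatorica}, 19, 1999.

\bibitem[Golovnev et~al.(2018)]{golovnev2018}
A.~Golovnev, O.~Regev, and O.~Weinstein. The minrank of random graphs. \emph{IEEE Transactions on Information Theory}, 64, 2018.

\bibitem[Halmos et~al.(2024)]{halmos2024}
P.~Halmos, X.~Liu, J.~Gold, and B.~Raphael. Low-rank optimal transport through factor relaxation with latent coupling. In \emph{NeurIPS}, 2024.

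\bibitem[Jawanpuria and Mishra(2026)]{jawanpuria2026}
P.~Jawanpuria and B.~Mishra. A Riemannian approach to low-rank optimal transport. arXiv:2606.12120, 2026.

\bibitem[Johnson and Lindenstrauss(1984)]{johnson1984}
W.~B.~Johnson and J.~Lindenstrauss. Extensions of Lipschitz mappings into a Hilbert space. \emph{Contemporary Mathematics}, 26, 1984.

\bibitem[Kothari et~al.(2023)]{kothari2023}
P.~K.~Kothari, S.~S.~Vempala, A.~S.~Wein, and J.~Xu. Is planted coloring easier than planted clique? In \emph{COLT}, 2023. arXiv:2303.00252.

\bibitem[Lee and Shraibman(2009)]{lee2009}
T.~Lee and A.~Shraibman. An approximation algorithm for approximation rank. In \emph{IEEE Conference on Computational Complexity}, 2009.

\bibitem[Lidl and Niederreiter(1997)]{lidl1997}
R.~Lidl and H.~Niederreiter. \emph{Finite Fields}. Cambridge University Press, 1997.

\bibitem[Manurangsi(2017)]{manurangsi2017}
P.~Manurangsi. Inapproximability of maximum biclique problems, minimum $k$-cut and densest at-least-$k$-subgraph from the Small Set Expansion Hypothesis. arXiv:1705.03581, 2017. Extended abstract in \emph{ICALP} 2017.

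\bibitem[Maunu(2025)]{maunu2025}
T.~Maunu. Simplifying optimal transport through Schatten-$p$ regularization. arXiv:2510.11910, 2025.

\bibitem[O'Donnell(2014)]{odonnell2014}
R.~O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.

\bibitem[Peyr\'e and Cuturi(2019)]{peyre2019}
G.~Peyr\'e and M.~Cuturi. Computational optimal transport. \emph{Foundations and Trends in Machine Learning}, 11, 2019.

\bibitem[Raghavendra and Steurer(2010)]{raghavendra2010}
P.~Raghavendra and D.~Steurer. Graph expansion and the unique games conjecture. In \emph{STOC}, 2010.

\bibitem[Recht et~al.(2010)]{recht2010}
B.~Recht, M.~Fazel, and P.~A.~Parrilo. Guaranteed minimum-rank solutions of linear matrix equations via nuclear norm minimization. \emph{SIAM Review}, 52, 2010.

\bibitem[Scetbon and Cuturi(2022)]{scetbon2022}
M.~Scetbon and M.~Cuturi. Low-rank optimal transport: Approximation, statistics and debiasing. In \emph{NeurIPS}, 2022.

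\bibitem[Scetbon et~al.(2021)]{scetbon2021}
M.~Scetbon, M.~Cuturi, and G.~Peyr\'e. Low-rank Sinkhorn factorization. In \emph{ICML}, 2021.

\bibitem[Schmidt et~al.(2026)]{schmidt2026}
H.~Schmidt, P.~Halmos, and B.~Raphael. Transport clustering: Solving low-rank optimal transport via clustering. arXiv:2603.03578, 2026.

\bibitem[Srebro and Shraibman(2005)]{srebro2005}
N.~Srebro and A.~Shraibman. Rank, trace-norm and max-norm. In \emph{COLT}, 2005.

\end{thebibliography}

\appendix

\section{Supplementary Proofs}
\label{app:proofs}

\subsection{Proof of Theorem \ref{thm:upper}}

\begin{proof}
Let $s=\|\cA(\bP)\|_{S_1}\ge1$. It suffices to find a coupling $\widehat\bP$ of the stated rank with $\TV(\bP,\widehat\bP)\le\lambda s$. Indeed, \eqref{eq:tv}, near-optimality of $\bP$, and \eqref{eq:relax} then give
\[
\langle\bC,\widehat\bP\rangle\le\langle\bC,\bP\rangle+\lambda s\le\LOT_r+\lambda r+\zeta .
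\]

\textbf{Step 1: The bound with $\log n$.} Apply Proposition \ref{prop:round} with $h=0$ and $\eta=\lambda/4$.

\textbf{Step 2: Merging similar rows and columns.} For the other bound, put $\theta=\lambda/12$ and $d=\min\{\lceil\theta^{-2}\rceil,m\}$. Let $f(i,j)=\bP_{ij}/(a_ib_j)$. The functions $j\mapsto\bv_t(j)/\sqrt{b_j}$ are orthonormal in $L^2(\bb)$, and in this system $f(i,\cdot)$ has coordinates $\bz_i=(\sigma_t\bu_t(i)/\sqrt{a_i})_t$. Since $\sigma_t\le\min\{1,s/t\}$,
\[
\sum_ia_i\|\bz_i\|^2=\sum_t\sigma_t^2\le s,\qquad \sum_ia_i\sum_{t>d}\bz_i(t)^2=\sum_{t>d}\sigma_t^2\le\theta^2s^2 .
\]
Put all rows with $\|\bz_i\|^2>1/\theta$ in one exceptional class, which has mass at most $\theta s$. Tile $\R^d$ by cubes of side $\theta/\sqrt d$, and classify each other row by the cube containing the first $d$ coordinates of $\bz_i$. There are at most $M=\exp(K\lambda^{-2}\log(2/\lambda))$ classes.

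Let $g(i,\cdot)$ be zero on the exceptional class, and otherwise the function whose coordinates are the center of the cube of row $i$. Write $\|\cdot\|_1$ for the norm of $L^1(\ba\otimes\bb)$. The exceptional class, the coordinates beyond $d$, and the quantization contribute at most $\theta s$, $\theta s$, and $\theta$ to $\|f-g\|_1$, respectively. Hence $\|f-g\|_1\le3\theta s$.

Let $T$ average over row classes with weights $\ba$. It is an $L^1$ contraction that fixes $g$, so $\|f-Tf\|_1\le6\theta s$. Construct column classes and their averaging operator $T'$ in the same way. Then
\[
\|f-TT'f\|_1\le\|f-Tf\|_1+\|f-T'f\|_1\le12\theta s=\lambda s .
\]
The coupling $\bP'$ with density $TT'f$ therefore has $\TV(\bP,\bP')\le\lambda s/2$.

\textbf{Step 3: Rounding the merged coupling.} Let $\bar\bP$ record the mass of $\bP$ on each pair of classes. With respect to its own marginals, $\cA(\bar\bP)=\bU^\top\cA(\bP)\bV$, where the columns of $\bU$ and $\bV$ are the normalized restrictions of $\sqrt{\ba}$ and $\sqrt{\bb}$ to the classes. These columns are orthonormal, so $\|\cA(\bar\bP)\|_{S_1}\le s$. Round $\bar\bP$ with $h=0$ and $\eta=\lambda/8$, unless it already has rank one. The result has rank at most $K\lambda^{-2}\log M$ and lies within $\lambda s/2$ of $\bar\bP$. Now spread the mass of each pair of classes in proportion to $a_ib_j$. This operation preserves rank and total variation, and it sends $\bar\bP$ to $\bP'$. It therefore yields the required $\widehat\bP$.
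\end{proof}

\subsection{Proof of Theorem \ref{thm:width}}

Diameters in this section refer to the largest absolute entry. Let $\cD_\tau$ be the set of $n\times n$ matrices of rank at most $2R$ whose entries lie in $[-\tau,\tau]$ and whose rows and columns all have $\ell_1$ norm at most $2$.

\begin{lemma}\label{lem:cover}
For $n^{-2}\le\tau\le1$, the set $\cD_\tau$ can be partitioned into at most $\exp(KR\tau^{-1}\log^3n)$ sets of diameter at most $\tau/2$.
\end{lemma}

\begin{proof}
We assign to each $\bE\in\cD_\tau$ a description of at most $KR\tau^{-1}\log^3n$ bits that determines every entry to within $\tau/4$. Grouping matrices by their descriptions proves the lemma.

\textbf{Step 1: Sorting by leverage.} Let $\bPi$ be the orthogonal projection onto the row space of $\bE$, and let $\bE_i$ be the $i$th row. Then
\[
\bE_{ij}=\langle\bE_i,\bPi\be_j\rangle,\qquad\|\bE_i\|^2\le2\tau,\qquad\sum_j\|\bPi\be_j\|^2\le2R .
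\]
Sort the columns by decreasing $\|\bPi\be_j\|$, so that the column in position $j$ has $\|\bPi\be_j\|^2\le2R/j$. Sort the rows in the same way using the column space. In terms of these positions, the matrix is tiled by the rectangles
\[
\{i<2^{s+1}\}\times\{2^s\le j<2^{s+1}\}\quad\text{and}\quad\{2^s\le i<2^{s+1}\}\times\{j<2^s\},\qquad0\le s\le\log_2n .
\]
Use the factorization above on rectangles of the first kind, and its transposed version on those of the second kind. On either rectangle of level $s$, we obtain
\[
\bE_{ij}=\gamma_s\langle\balpha_i,\bbeta_j\rangle,\qquad\|\balpha_i\|,\|\bbeta_j\|\le1,\qquad\gamma_s^2=4\tau R/2^s .
\]

\textbf{Step 2: Describing the rectangles.} If $\gamma_s\le\tau/4$, we record nothing and approximate the entries by zero. Otherwise, put $\eta=\tau/(8\gamma_s)<1/2$, so that $\eta^{-2}=256R/(2^s\tau)$. Lemma \ref{lem:jl} maps the vectors of the rectangle into dimension $\ell\le KR\log n/(2^s\tau)$. The images have norm at most $2$, and inner products change by at most $\eta$. Round each coordinate to the nearest multiple of $\eta/(5\ell)$. This moves each vector by at most $\eta/10$ and each inner product by at most $\eta$. The rounded vectors thus give every entry of the rectangle to within $2\eta\gamma_s=\tau/4$.

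We record the original index and the rounded vector of each row and column of the rectangle. There are at most $2^{s+2}$ of them. Since $\ell$ and $1/\eta$ are polynomially bounded in $n$, this takes at most $K2^s\ell\log n\le KR\tau^{-1}\log^2n$ bits. Summing over the $O(\log n)$ rectangles finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:width}]
Let $\cS$ be the set of doubly stochastic matrices of rank at most $R$. The couplings in question are $\bS/n$ for $\bS\in\cS$. Put $J=\lceil2\log_2n\rceil$.

\textbf{Step 1: Nested partitions.} We construct nested partitions $\cP_0,\dots,\cP_J$ of $\cS$ such that cells of $\cP_j$ have diameter at most $2^{-j}$, and we fix a representative in each cell. Begin with $\cP_0=\{\cS\}$, represented by $\bone\bone^\top/n$. Subtracting its representative maps a cell of $\cP_j$ into $\cD_{2^{-j}}$, so Lemma \ref{lem:cover} splits the cell into pieces of diameter at most $2^{-j-1}$. These pieces form $\cP_{j+1}$, and
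\[
\log|\cP_{j+1}|\le\sum_{i\le j}KR2^i\log^3n\le2KR2^j\log^3n .
\]

\textbf{Step 2: Chaining.} For $\bS\in\cS$, let $\bS_j$ represent its cell in $\cP_j$. The increment $\bS_{j+1}-\bS_j$ takes at most $|\cP_{j+1}|$ values. Its entries are bounded by $2^{-j}$ in absolute value and have absolute sum at most $2n$, so $\|\bS_{j+1}-\bS_j\|_F^2\le2n2^{-j}$.

For a fixed $\bE$, Hoeffding's inequality gives $\Pr(|\langle\bW,\bE\rangle|>x\|\bE\|_F)\le2e^{-x^2/2}$. Apply it to the increments of level $j$ with $x^2=2\log(2n(J+1)|\cP_{j+1}|)$, and to $\bS_0$ with $x^2=2\log(2n(J+1))$. With probability at least $1-1/n$, we have $|\langle\bW,\bS_0\rangle|\le K\sqrt{\log n}$ and, for all $\bS$ and all $j<J$,
\[
|\langle\bW,\bS_{j+1}-\bS_j\rangle|\le K\sqrt{n2^{-j}}\sqrt{R2^j\log^3n}=K\sqrt{nR\log^3n}.
\]
Also $|\langle\bW,\bS-\bS_J\rangle|\le n^22^{-J}\le1$. Sum these bounds and divide by $n$.
\end{proof}

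\subsection{Proof of Theorem \ref{thm:pc}}

\begin{proof}
Suppose that such an algorithm exists. We contradict Assumption \ref{assump:pc} with $\beta=\frac12-\frac\delta4$. Asymptotic notation refers to $N\to\infty$ with $\delta,\varepsilon$ fixed. Set
\[
r=\Big\lceil\frac N{\varepsilon\kappa}\Big\rceil+1,\qquad n=N+(r-1)\kappa,\qquad R=\lfloor r^{2-\delta}\rfloor,\qquad t=\lceil3\log_2(2N)\rceil .
\]
Then $n=\Theta(N)$, $N/n\le\varepsilon$, and $n\ge r\kappa$. Also $r=\Theta(N^{1/2+\delta/4})$, so $r\ge\sqrt n$ for large $N$, and $R=O(n^{1-\delta^2/4})$.

\textbf{Step 1: The test.} Given a graph $G$ on $2N$ vertices, one \emph{trial} proceeds as follows.
\begin{enumerate}
\item Split the vertices uniformly at random into $N$ rows and $N$ columns. Form the $N\times N$ matrix with $0$ for an edge and $1$ for a nonedge.
\item Append $r-1$ groups, each with $\kappa$ new rows and $\kappa$ new columns. Set the $\kappa\times\kappa$ block of each group to zero, and fill all other new entries with independent fair bits. Permute the rows and the columns independently and uniformly to obtain $\bC$.
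\item Run the algorithm on $(\bC,r)$ for its allotted time. Reject if it does not return a coupling $\bP$. Otherwise let $\bS=n\bP$.
\item For each row $i$, draw $t$ columns independently from the distribution $(\bS_{ij})_j$. Accept if, for some row, these are $t$ distinct vertices of $G$ with at least $t$ common neighbors in $G$.
\end{enumerate}
The test runs polynomially many independent trials and accepts if any of them does. Acceptance implies that $G$ contains a complete bipartite graph with $t$ vertices on each side. Without a planted clique, this has probability at most $(2N)^{2t}2^{-t^2}=o(1)$.

\textbf{Step 2: A cheap coupling must use the blocks.} Now suppose that $G$ has a planted clique. Call the split \emph{balanced} if each side receives $\kappa$ clique vertices, and condition on this event in Steps 2 and 3. The clique gives one more zero block, which we call group $0$. The matrix $\bC$ then consists of $r$ uniformly placed $\kappa\times\kappa$ zero blocks, with disjoint rows and columns, and independent fair bits elsewhere. The joint law of $\bC$ and the labeled blocks is invariant under permutations of the $r$ labels.

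Let $\bZ$ be the indicator matrix of the blocks, and put $\bW=2\bC-\bone\bone^\top+\bZ$. Given the blocks, $\bW$ has independent, mean-zero entries in $[-1,1]$. By Theorem \ref{thm:width}, with probability $1-o(1)$,
\begin{equation}\label{eq:signal}
\langle\bC,\bP\rangle=\tfrac12-\tfrac12\langle\bZ,\bP\rangle+o(1)\quad\text{uniformly over couplings of rank at most }R .
\end{equation}
In particular, the independent coupling costs at most $\frac12+\varepsilon$. Moreover, the block-diagonal coupling that is uniform on the original $N\times N$ matrix and on each of the $r-1$ new blocks shows that $\LOT_r^+\le N/n\le\varepsilon$. The input is therefore admissible. With probability at least $\frac23-o(1)$, the algorithm succeeds and \eqref{eq:signal} holds, in which case
\[
\langle\bZ,\bS\rangle\ge(2\varepsilon-o(1))n,\qquad\|\bS\|_F^2\le R .
\]
The second inequality is \eqref{eq:relax} with $p=2$.

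\textbf{Step 3: The coupling must use group $0$.} Call an entry of $\bS$ \emph{light} if it is at most $\theta=\varepsilon/(4t)$. On the event above, the other entries sum to at most $R/\theta=o(n)$, so the light entries inside the blocks sum to at least $\varepsilon n$. Call a row \emph{good} if it belongs to a group and its light entries in that group's block sum to at least $\varepsilon/2$. Every row sums to one, so there are at least $\varepsilon n/2$ good rows. Hence at least $\varepsilon n/(2\kappa)\ge\varepsilon r/2$ groups contain a good row. The algorithm does not see the labels. By symmetry, group $0$ contains a good row with probability at least $(\frac23-o(1))\frac\varepsilon2\ge\frac\varepsilon4$.

For a good row of group $0$, each of the $t$ draws gives a new column of group $0$ with conditional probability at least $\varepsilon/2-t\theta=\varepsilon/4$. With probability at least $(\varepsilon/4)^t$, we thus draw $t$ distinct clique vertices. They have at least $\kappa\ge t$ common neighbors, and the trial accepts.

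\textbf{Step 4: Repetition.} Let $\Omega$ denote $G$ together with its planted clique. The event that the split is balanced is independent of $\Omega$. Its probability is at least $1/(2\kappa+1)$, since $\kappa$ is the mode of the hypergeometric number of clique vertices among the rows. Let $\pi(\Omega)$ be the probability that group $0$ contains a good row, given $\Omega$ and a balanced split. Step 3 gives $\E\pi\ge\varepsilon/4$, so $\pi\ge\varepsilon/8$ with probability at least $\varepsilon/8$. For such $\Omega$, each trial accepts with probability at least
\[
\frac1{2\kappa+1}\cdot\frac\varepsilon8\cdot\Big(\frac\varepsilon4\Big)^t\ge N^{-B},
\]
where the integer $B$ depends only on $\varepsilon$. With $N^{B+1}$ trials, the test accepts a planted graph with probability at least $\varepsilon/8-o(1)$. Together with Step 1, this contradicts Assumption \ref{assump:pc}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:gap}}

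\begin{proof}
Let $q$ be the least positive integer with $D:=2^q\ge48^2q^4k$. Then $q\ge2$ and $D\le2\cdot48^2q^4k$, which implies $q\le K\log k$.

\textbf{Step 1: The instance.} Let $\chi:\mathbb F_D\to\{\pm1\}$ be a nontrivial additive character. Let $f$ and $g$ range over the $N=D^{2q}$ polynomials over $\mathbb F_D$ of degree less than $2q$, and write $\E$ for the average over $(f,g)$. Define
\[
\bu_f=\big(\chi(f(z))\big)_{z\in\mathbb F_D},\qquad\bv_g=\big(\chi(z^{2q+1}+g(z))\big)_{z\in\mathbb F_D},\qquad\bH_{fg}=\frac{\langle\bu_f,\bv_g\rangle}{2q\sqrt D}.
\]
Weil's bound states that $|\sum_z\chi(F(z))|\le(\deg F-1)\sqrt D$ for a polynomial $F$ of odd degree \citep[Theorem 5.38]{lidl1997}. Hence $|\bH_{fg}|\le1$. By interpolation, the coordinates of $\bu_f$ are $2q$-wise independent uniform signs, and so are those of $\bv_g$. Both vectors therefore have mean zero and covariance $\bI$. It follows that $\bH$ has zero row and column sums, that $\E\bH_{fg}^2=1/(4q^2)$, and that $\bH/N$ has $D$ nonzero singular values, all equal to $1/(2q\sqrt D)$.

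On each side, give every polynomial mass $1/(2N)$, and add a point $*$ of mass $1/2$. Set $\bC_{fg}=\frac12\big(\frac1{8q^2}-\bH_{fg}\big)$, and let all pairs involving $*$ cost zero. Then \eqref{eq:range} holds, and $n=N+1$ satisfies $\log n\le K\log^2k$.

\textbf{Step 2: Couplings with small Schatten norm.} For $\alpha\in(0,1]$, define a coupling by
\[
\bP_{fg}=\frac{\alpha(1+\bH_{fg})}{2N^2},\qquad\bP_{f*}=\bP_{*g}=\frac{1-\alpha}{2N},\qquad\bP_{**}=\frac\alpha2 .
\]
Its cost is $-\alpha/(32q^2)$. Replacing $\bH$ by zero gives a coupling $\bP_0$ of rank at most two. The difference $\cA(\bP)-\cA(\bP_0)$ is $\alpha\bH/N$ padded with zeros, and its row and column spaces are orthogonal to those of $\cA(\bP_0)$. Thus
\begin{equation}\label{eq:gapnorm}
\|\cA(\bP)\|_{S_p}^p\le2+D\Big(\frac\alpha{2q\sqrt D}\Big)^p .
\end{equation}

\textbf{Step 3: Couplings of rank $k$.} Let $\bP'$ be any coupling of rank at most $k$, and put $h(f,g)=2N^2\bP'_{fg}\ge0$ and $w=\E h$. By \eqref{eq:relax}, $\E h^2\le\|\cA(\bP')\|_F^2\le k$. The cost of $\bP'$ is
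\begin{equation}\label{eq:gapcost}
\langle\bC,\bP'\rangle=\frac14\Big(\frac w{8q^2}-\E[h\bH_{fg}]\Big).
\end{equation}
The matrix $\bM=\E[h\,\bu_f\bv_g^\top]$ has rank at most $k$, so $\Tr\bM\le\sqrt k\|\bM\|_F$.

Choose $\bG$ with $\|\bG\|_F=1$ and $\langle\bG,\bM\rangle=\|\bM\|_F$. The $2q$th moment of $\bu_f^\top\bG\bv_g$ is the same as for fully independent signs. For a polynomial of degree two in independent signs, the $L^{2q}$ norm is at most $2q-1$ times the $L^2$ norm \citep[Theorem 9.21]{odonnell2014}. Here the $L^2$ norm is one. H\"older's inequality, followed by interpolation between $L^1$ and $L^2$, gives
\[
\|\bM\|_F=\E[h\,\bu_f^\top\bG\bv_g]\le2q\,\|h\|_{L^{2q/(2q-1)}}\le2q\,w^{1-1/q}k^{1/(2q)} .
\]
We have $k^{1/(2q)}\le\sqrt2$. If $w\ge D^{-2}$, then also $w^{-1/q}\le4$, and
\[
\E[h\bH_{fg}]=\frac{\Tr\bM}{2q\sqrt D}\le6w\sqrt{k/D}\le\frac w{8q^2},
\]
so \eqref{eq:gapcost} is nonnegative. If $w<D^{-2}$, then \eqref{eq:gapcost} is at least $-w/4$. Hence $\LOT_k\ge-1/(4D^2)$.

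\textbf{Step 4: Choosing $\alpha$.} For $D^{-1/2}\le\alpha\le1$, Steps 2 and 3 give $\LOT_k-\langle\bC,\bP\rangle\ge\alpha/(64q^2)$. For the first claim, take $\alpha=r/\sqrt D$, so that \eqref{eq:gapnorm} gives $\|\cA(\bP)\|_{S_1}\le2+r/4\le r$. For the second, take $\alpha=1$. The bounds on $q$ and $D$ complete the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:nonneg}}

\begin{lemma}[{\citealp[Lemma 9]{manurangsi2017}}]\label{lem:biclique}
Assume SSEH, and fix $\gamma>0$. Given a bipartite graph with $N$ vertices on each side, it is NP-hard to distinguish between the following cases.
\begin{itemize}
\item[(Y)] There is a complete bipartite subgraph with $(\frac12-\gamma)N$ vertices on each side.
\item[(N)] There is no complete bipartite subgraph with $\gamma N$ vertices on each side.
\end{itemize}
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:nonneg}]
Take a graph as in Lemma \ref{lem:biclique}, with $\gamma=2^{-(5L+6)}$ and $N$ large. Put
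\[
t=\lceil\log_2N\rceil,\qquad M=N^{5L+7},\qquad\rho=\frac1{4N^2},\qquad\varepsilon=\frac1{24N^4},\qquad k=N^{5L}.
\]

\textbf{Step 1: The instance.} On each side, sample $M$ independent uniform $t$-tuples of vertices. Treat the samples as distinct points of mass $1/(2M)$, and add a point $*$ of mass $1/2$. Call a left and a right tuple \emph{compatible} if every vertex of one is adjacent to every vertex of the other. Compatible pairs cost $-\rho$, incompatible pairs cost $1-\rho$, and pairs involving $*$ cost zero. Then \eqref{eq:range} holds, $n=M+1$, and $(\varepsilon^{-1}\log n)^L\le k$.

\textbf{Step 2: Case (Y).} A tuple lies inside the complete subgraph with probability at least $3^{-t}\ge N^{-1.6}/3$. By the Chernoff bound, with probability $1-o(1)$, we can choose sets $I$ and $J$ of exactly $M/N^2$ such tuples on the two sides. Couple $I$ uniformly to $J$, send the other left tuples to $*$, and let the row $*$ supply the remaining demand. This coupling is a sum of three nonnegative rank-one matrices, so
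\[
\LOT_3^+\le-\frac\rho{2N^2}=-3\varepsilon .
\]

\textbf{Step 3: Case (N).} Let $T$ be a set of fewer than $\gamma N$ vertices on one side. The number of sampled tuples in $T^t$ is binomial with mean at most $\gamma^tM\le N$. It reaches $N^2$ with probability at most $(e/N)^{N^2}$. There are at most $2^{N+1}$ such sets, so with probability $1-o(1)$ each of them contains fewer than $N^2$ sampled tuples. Assume that this holds.

Let $\bP$ be a coupling with $\rank_+(\bP)\le k$. Its restriction to pairs of tuples is a sum of at most $k$ terms $w\balpha\bbeta^\top$, where $w>0$ and $\balpha,\bbeta$ are probability vectors. The terms with $w\le\varepsilon/k$ contribute at least $-\varepsilon$ in total to the cost.

Consider a term with $w>\varepsilon/k\ge N^{-5L-5}$. The marginal constraints bound every entry of $\balpha$ and $\bbeta$ by $1/(2Mw)\le1/(2N^2)$. Let $T$ be the set of left vertices that occur in a tuple drawn from $\balpha$ with probability at least $1/(2N)$. By a union bound, such a tuple lies in $T^t$ with probability at least $1/2$. Hence $T^t$ contains at least $N^2$ sampled tuples, and $|T|\ge\gamma N$. The same is true of the set $T'$ defined from $\bbeta$.

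By (N), some vertex of $T$ is not adjacent to some vertex of $T'$. Independent draws from $\balpha$ and $\bbeta$ contain these two vertices, and so are incompatible, with probability at least $1/(4N^2)=\rho$. The term therefore has nonnegative cost. We conclude that $\langle\bC,\bP\rangle\ge-\varepsilon$.

\textbf{Step 4: Deciding between the cases.} Both $n$ and $1/\varepsilon$ are polynomial in $N$. With probability at least $\frac23-o(1)$, the supposed algorithm returns a coupling of cost at most $-2\varepsilon$ in case (Y), and of cost at least $-\varepsilon$ in case (N). Repeating the construction and taking a majority distinguishes the cases with bounded error. By Lemma \ref{lem:biclique}, this gives $\mathsf{NP}\subseteq\mathsf{BPP}$, a contradiction.
\end{proof}

\end{document}
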